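# A potential without trajectories for inertial dynamics with Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez, Attouch, Bolte and Redont rewrote the equation $\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ as a first-order system which is meaningful for every $\mathcal C^1$ potential on a Hilbert space $H$. We show that this system may have no solution, whatever the initial position and velocity.

Let $H$ be infinite-dimensional and let $\omega$ be a concave modulus of continuity with $\int_0^1 dr/\omega(r)<\infty$. We construct one bounded nonconvex potential, whose gradient has modulus $\omega$, for which the system has no solution on any time interval, for any $\alpha$ and any $\beta\neq0$. The condition on $\omega$ is optimal.

When $H$ is separable, a small perturbation of $\frac12|x|^2$ likewise excludes all nonconstant trajectories, even with time-dependent coefficients, provided $\beta$ does not vanish. It can be chosen so that the heavy ball equation ($\alpha>0$, $\beta=0$) remains well posed and exponentially stable.

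*MSC:* 34G20; 34A12; 37N40

*Keywords:* Hessian-driven damping; Gradient-like systems; Weak form of Peano's theorem; Osgood condition; Averaging

## 1. Introduction

Consider a differentiable function $\Phi$ on a real Hilbert space $H$. In [1], Alvarez, Attouch, Bolte and Redont studied the system

$$\text{(DIN)}\qquad \ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0 .$$

They found that for smooth $\Phi$ and $\beta\ne0$, with $a=\alpha-1/\beta$ and $b=1/\beta$, it is equivalent to

$$\text{(g-DIN)}\qquad\begin{cases}\dot x+\beta\nabla\Phi(x)+ax+by=0,\\ \dot y+ax+by=0.\end{cases}$$

The Hessian has disappeared, so (g-DIN) defines the dynamics for $\Phi\in\mathcal C^1$. Section 6.2 of [1] observes that this is useful only if solutions exist, and obtains them when $\nabla\Phi$ is Lipschitz continuous on bounded sets. The same device has since been applied to nonsmooth convex potentials [2,3], to variable masses [4], and to nonsmooth nonconvex problems in finite dimension [5]. We ask what remains of it without convexity or compactness.

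To cover the usual variants of (DIN) at once, we work with

$$\text{(S)}\qquad\begin{cases}\dot x+\beta(t)\nabla\Phi(x)+a(t)x+b(t)y=0,\\ \dot y+\gamma(t)\nabla\Phi(x)+c(t)x+d(t)y=0,\end{cases}$$

where the six coefficients are continuous real functions and $\beta$ does not vanish. Setting $y=\dot x+\beta\nabla\Phi(x)$ shows that (S) includes (DIN) with vanishing viscosity, time scaling or Tikhonov regularization. It also includes the steepest descent equation

$$\text{(SD)}\qquad\dot x+\nabla\Phi(x)=0 .$$

It does not include the heavy ball equation

$$\text{(HBF)}\qquad \ddot x+\alpha\dot x+\nabla\Phi(x)=0 .$$

Our main result (Theorem 5.1) gives a potential on a separable infinite-dimensional space for which *$x$ is constant along every solution of every system* (S). Its gradient may have any prescribed concave modulus of continuity that violates Osgood's condition. Two consequences follow.

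- In infinite dimension, a modulus either guarantees that every Cauchy problem for (g-DIN) has a unique global solution, or admits a potential for which none has even a local solution, for any $\beta\neq0$, $b\ne0$ and $a$ (Theorem 6.1).
- There is a potential close to $\frac12|x|^2$ for which (HBF) is well posed and converges exponentially, while an arbitrarily small Hessian-driven damping removes every trajectory except the equilibrium (Theorem 6.2).

Let us place these results among earlier ones. Dieudonné [7] found a Cauchy problem with continuous right-hand side and no solution in $c_0$, and Yorke [13] found one in Hilbert space. It is harder to exclude solutions for all initial data, that is, to disprove the *weak form* of Peano's theorem. Godunov [8] did so in Hilbert space. Shkarin [11] did so with any non-Osgood modulus, in spaces having a complemented subspace with an unconditional basis. Hájek and Johanis [9] obtained continuous examples in all spaces with an infinite-dimensional separable quotient. These results concern first-order equations with a freely chosen vector field. We know of no published counterpart for gradient fields or for inertial systems.

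We borrow three ideas from Shkarin (see also the account in [9]): a cutoff governed by the norms of the tails of a vector, two opposite funnels which contract those tails in finite time, and the placement of infinitely many obstacles in independent subspaces. Two further difficulties arise here.

First, a bounded field which contracts all small tails, as Shkarin's does, cannot be a gradient (Remark 3.1). We obtain the contraction as the averaged effect of an oscillating potential. The use of oscillations to generate Lie brackets is classical [10,12]. Here the estimate must be uniform in the state and in a momentum of arbitrary size.

Second, with inertia a funnel no longer forces a tail to vanish. It only makes the tail negligible compared with that of the momentum, and the momentum is free. We therefore insert between the funnels a device whose response to the momentum is bounded below but not surjective, and we push in a direction orthogonal to its range.

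Section 2 gives the positive results. Section 3 constructs the oscillating potential, and Section 4 builds from it a wall that trajectories cannot cross. Section 5 places such walls across every curve. Section 6 contains the applications.

## 2. Global existence

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. By concavity,

$$\min(t,r)\le \frac{r}{\omega(r)}\,\omega(t),\qquad \omega(Lt)\le L\omega(t)\qquad(t\ge0,\ r>0,\ L\ge1).\tag{1}$$

We write $\Phi\in\mathcal C^{1,\omega}$ if $\Phi$ is $\mathcal C^1$ and $|\nabla\Phi(x)-\nabla\Phi(x')|\le\omega(|x-x'|)$ for all $x,x'$. Solutions are classical and are defined on intervals of positive length. Continuous solutions of the integrated equations are automatically classical.

Part (i) below is Osgood's theorem. Conditions like that in (ii) are familiar from kinetic theory; see [6].

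**Proposition 2.1.** *Let $\Phi\in\mathcal C^{1,\omega}$.*

(i) *If $\int_0^1dr/\omega(r)=\infty$, every Cauchy problem for* (g-DIN) *has a unique solution on $[0,+\infty[$.*

(ii) *If $\int_0^1dr/\sqrt{r\omega(r)}=\infty$, the same holds for* (HBF) *with $\alpha\ge0$.*

**Proof.** Fix $T>0$. Replace $\nabla\Phi(x(t))$ by $\nabla\Phi(x(t-1/n))$, with $x(t)=x(0)$ for $t<0$. The delayed equations are solved step by step. Since $\nabla\Phi$ grows at most linearly, their solutions are bounded in $\mathcal C^1([0,T])$. They therefore satisfy the original equation up to errors tending uniformly to zero.

Compare two of them with errors at most $\epsilon$, and denote differences by $\Delta$. In case (i), put $\varrho=|\Delta x|+|\Delta y|$ and $G=\omega$. In case (ii), put

$$\Omega(r)=\int_0^r\omega,\qquad \varrho=|\Delta\dot x|^2+\Omega(|\Delta x|),\qquad G(r)=\sqrt r\,\omega(\Omega^{-1}(r)).$$

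In both cases $\varrho(0)=0$ and $\dot\varrho\le C(G(\varrho)+\epsilon)$ almost everywhere. Also $\int_0dr/G(r)=\infty$; in case (ii) this integral transforms into $\int_0dr/\sqrt{\Omega(r)}$, and $\Omega(r)\le r\omega(r)$. From

$$\int_0^{\varrho(t)}\frac{dr}{G(r)+\epsilon}\le CT$$

we get $\sup\varrho\to0$ as $\epsilon\to0$. The approximations thus converge to a solution. The same comparison gives uniqueness. $\square$

## 3. Contraction of tails by an oscillating potential

Put $E=\ell^2\oplus\ell^2$ and $Z=L^2(0,1;E)$. Operators on $E$ act pointwise on $Z$. For $z\in Z$ and $\xi\in[0,1]$, define

$$P_\xi z=\mathbf 1_{]0,\xi[}\,z,\qquad m_z(\xi)=|P_\xi z|^2 .$$

We call $P_\xi z$ a *tail* of $z$. The map $(\xi,z)\mapsto P_\xi z$ is continuous, so $P_\xi z\to0$ as $\xi\to0$, uniformly on compact sets. In Sections 3 and 4, $\nabla$ denotes the gradient with respect to $z$.

**Remark 3.1.** Suppose that $P_\xi\nabla F(z)=P_\xi z$ whenever $|P_\xi z|\le1$. If $z_k$ is a unit vector supported in $]2^{-k},2^{1-k}[$, then $F(z_1+\dots+z_n)-F(0)=n/2$, whereas $|z_1+\dots+z_n|=\sqrt n$. Hence $\nabla F$ is unbounded. This is why we use a time-dependent potential.

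### 3.1. Truncated quadratic forms

For each $N$ there are symmetric operators $A_1,\dots,A_N$ on $E$ with $A_iA_j+A_jA_i=2\delta_{ij}I$. Indeed, identify $E$ with $(\mathbb R^2)^{\otimes N}\otimes\ell^2$ and take the Jordan–Wigner matrices

$$A_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I .$$

For $v\in E$, the vectors $A_iv$ are orthogonal and have norm $|v|$. Bessel's inequality gives

$$\sum_i\langle A_iv,v\rangle^2\le|v|^4.\tag{2}$$

For $\chi\in\mathcal C_c^\infty(]1,3[)$, set

$$Q_i^\chi(z)=\frac12\int_0^1\chi(m_z(\xi))\,\langle A_iz(\xi),z(\xi)\rangle\,d\xi .$$

Call a function $F:Z\to\mathbb R$ *truncated* if it is smooth, it is bounded together with each of its derivatives, and $F(z)=F(P_\xi z)$ whenever $|P_\xi z|\ge2$. Such a function satisfies

$$\nabla F(z)=P_\xi\nabla F(z)=\nabla F(P_\xi z)\qquad\text{if }|P_\xi z|>2.\tag{3}$$

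**Lemma 3.1.** *The functions $Q_i^\chi$ are truncated, and*

$$P_\xi\nabla Q_i^\chi(z)=2Q_i^{\chi'}(z)\,P_\xi z\qquad\text{if }|P_\xi z|\le1.\tag{4}$$

*For $\chi,\psi\in\mathcal C_c^\infty(]1,3[)$ there is $C$, independent of $N$, such that*

$$\Big|\sum_{i=1}^N\langle\nabla Q_i^\chi(z),\nabla Q_i^\psi(z)\rangle-N\int\chi\psi\Big|\le C\qquad\text{if }|z|^2\ge3.\tag{5}$$

**Proof.** The maps $z\mapsto m_z\in\mathcal C([0,1])$ and $z\mapsto\langle A_iz(\cdot),z(\cdot)\rangle\in L^1$ are continuous and quadratic. Thus $Q_i^\chi$ is smooth, with derivatives bounded on bounded sets. Clearly $Q_i^\chi=Q_i^\chi\circ P_\xi$ where $|P_\xi z|\ge2$. If $|z|>3$, we may choose $\xi$ with $|P_\xi z|=3$, so the bounds are global.

Differentiation and Fubini's theorem give

$$\nabla Q_i^\chi(z)(\xi)=\chi(m_z(\xi))A_iz(\xi)+\Lambda_i^\chi(\xi)z(\xi),\qquad\Lambda_i^\chi(\xi)=\int_\xi^1\chi'(m_z)\,a_i ,$$

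where $a_i(\xi)=\langle A_iz(\xi),z(\xi)\rangle$. Where $m_z\le1$, the first term vanishes and $\Lambda_i^\chi=2Q_i^{\chi'}(z)$. This proves (4).

Regard $a=(a_i)$ and $\Lambda^\chi=(\Lambda^\chi_i)$ as vectors in $\mathbb R^N$. By (2), $|a(\xi)|\le|z(\xi)|^2=m_z'(\xi)$. Hence $|\Lambda^\chi|\le\int|\chi'|$. Moreover $\Lambda^\chi=0$ where $m_z\ge3$. The sum in (5) equals

$$\int_0^1\Big(N(\chi\psi)(m_z)\,m_z'+\chi(m_z)\,a\cdot\Lambda^\psi+\psi(m_z)\,a\cdot\Lambda^\chi+\Lambda^\chi\cdot\Lambda^\psi\,m_z'\Big)d\xi .$$

The first term integrates to $N\int\chi\psi$. The others are bounded by $C\,m_z'\mathbf 1_{\{m_z<3\}}$ with $C$ independent of $N$. $\square$

### 3.2. The contraction estimate

No bound is imposed on $z$ or $p$ in the next statement.

**Proposition 3.1.** *There are $\eta_0\in\,]0,1/2]$ and smooth functions $U,\lambda:\mathbb R\times Z\to\mathbb R$, bounded together with each of their derivatives and vanishing outside $]0,1[\,\times Z$, with the following properties.*

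(i) *$P_\xi\nabla U(t,z)=\lambda(t,z)P_\xi z$ whenever $|P_\xi z|\le1$.*

(ii) *Let $z,p\in\mathcal C^1([0,1];Z)$, and let $\kappa$ be a continuous function with $|\kappa-1|\le\eta_0$. Suppose that, for all $t$ and $\xi$,*

$$\big|P_\xi\big(\dot z+\kappa\nabla U(t,z)-p\big)\big|+|P_\xi\dot p|\le\eta_0\big(1+|P_\xi z|+|P_\xi p|\big).\tag{6}$$

*Then $\int_0^1\kappa(t)\lambda(t,z(t))\,dt\ge10$.*

**Proof.** It suffices to prove this with $[0,1]$ replaced by some $[0,T]$, $T\ge1$. One then uses $TU(Tt,z)$ and $T\lambda(Tt,z)$, since (6) is preserved on passing from $(z(t),p(t))$ to $(z(t/T),p(t/T)/T)$. We choose $N$, a frequency $\nu$, $T$ and $\eta_0$, in this order.

*Step 1. The potential.* Fix a nonzero $\chi\in\mathcal C_c^\infty(]1,3[)$ and define

$$V(\theta,z)=\sum_{i=1}^N\sqrt i\,\big(\cos(i\theta)\,Q_i^{\chi}(z)+\sin(i\theta)\,Q_i^{\chi'}(z)\big),$$

$$R(\theta,z)=\sum_{i=1}^N\frac2{\sqrt i}\big(\sin(i\theta)\,Q_i^{\chi'}(z)-\cos(i\theta)\,Q_i^{\chi''}(z)\big).$$

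By (4), $P_\xi\nabla V=(\partial_\theta R)P_\xi z$ when $|P_\xi z|\le1$. The mean of $\langle\nabla R,\nabla V\rangle$ over a period in $\theta$ is

$$\Gamma(z)=\sum_{i=1}^N\Big(|\nabla Q_i^{\chi'}|^2-\langle\nabla Q_i^{\chi''},\nabla Q_i^{\chi}\rangle\Big).$$

By (5) and integration by parts, $\Gamma(z)\ge2N\int\chi'^2-C$ for $|z|^2\ge3$. Fix $N$ so that this lower bound is at least $2$.

Take a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,+\infty[$. With $\Gamma_0=2+\sup|\Gamma|$, we have

$$\Gamma(z)+\Gamma_0\chi_0(|z|^2)\ge2\qquad\text{for all }z.\tag{7}$$

Let $\psi\in\mathcal C_c^\infty(]0,T[)$ have values in $[0,1]$ and equal $1$ on $[1,T-1]$. For $\nu\ge\Gamma_0$, set

$$U=\psi(t)\Big(V(\nu t,z)+\frac{\Gamma_0}{2\nu}\int_0^{|z|^2}\chi_0\Big),\qquad\lambda=\psi(t)\Big(\partial_\theta R(\nu t,z)+\frac{\Gamma_0}\nu\chi_0(|z|^2)\Big).$$

Property (i) holds, and both functions are truncated in $z$. Moreover $|\nabla U|,|\lambda|\le C_0$, with $C_0$ independent of $\nu$ and $T$. Put $M=C_0+2$.

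*Step 2. Reduction to a bounded momentum.* Let $(z,p)$ satisfy (6) on $[0,T]$. Let $\xi$ be the largest number in $[0,1]$ such that

$$\min_t|P_\xi z(t)|\le3\qquad\text{and}\qquad|P_\xi p(0)|\le M.\tag{8}$$

Write $\bar z=P_\xi z$, $\bar p=P_\xi p$, $p_0=\bar p(0)$ and $X=1+\sup|\bar z|+\sup|\bar p|$. From (6) and (8),

$$\sup|\bar p-p_0|\le T\eta_0X,\qquad\sup|\bar z|\le3+T\big(2C_0+\sup|\bar p|+\eta_0X\big).$$

If $(T^2+2T)\eta_0\le1/2$, these inequalities bound $X$ in terms of $T$ and $C_0$ alone. For $\eta_0$ small enough, depending only on $T$, $\nu$ and $C_0$, it follows that

$$\big|\dot{\bar z}+P_\xi\nabla U(t,z)-p_0\big|\le\eta_0C_0+(T+1)\eta_0X\le1/\nu.\tag{9}$$

We claim that, outside a time interval of length at most $4$,

$$P_\xi\nabla U(t,z)=\nabla U(t,\bar z)\qquad\text{and}\qquad\lambda(t,z)=\lambda(t,\bar z).\tag{10}$$

This is obvious if $\xi=1$. Otherwise equality holds in one of the conditions (8), and by (3) it suffices to control the times at which $|\bar z|\le2$. If $\min|\bar z|=3$, there are none. If $|p_0|=M$, then (9) gives

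$$\frac d{dt}\langle\bar z,p_0/M\rangle\ge M-C_0-1=1,$$

so these times lie in an interval of length $4$. The claim follows.

*Step 3. Averaging.* Remove the exceptional interval from $[1,T-1]$. At most two intervals remain, of total length at least $T-6$. On them, by (9) and (10),

$$\dot{\bar z}=p_0-\nabla V(\nu t,\bar z)+O(1/\nu).$$

In particular $\dot{\bar z}=O(1)$. All constants in this step are independent of $\nu$, $T$ and the path.

By the definition of $\Gamma$, and because $\nabla R$ has mean zero,

$$\langle\nabla R,\nabla V-p_0\rangle=\Gamma+\partial_\theta R_1,$$

where $R_1$ is a trigonometric polynomial in $\theta$. Both $R_1$ and $\nabla R_1$ are bounded, uniformly for $|p_0|\le M$. Evaluating at $(\nu t,\bar z(t))$, we obtain

$$\begin{aligned}\nu\lambda&=\frac{dR}{dt}-\langle\nabla R,\dot{\bar z}\rangle+\Gamma_0\chi_0(|\bar z|^2)\\&=\frac d{dt}\Big(R+\frac{R_1}\nu\Big)+\Gamma(\bar z)+\Gamma_0\chi_0(|\bar z|^2)+O(1/\nu).\end{aligned}$$

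Fix $\nu$ so that the last term has absolute value at most $1$. Integrating and using (7), we find

$$\int_0^T\lambda(t,z(t))\,dt\ge\frac{T-6-C}{\nu}-6C_0 .$$

Fix $T$ so that the right-hand side is at least $11$. Finally, choose $\eta_0$ as required in Step 2, with $\eta_0C_0T\le1$. $\square$

From now on $U$, $\lambda$ and $\eta_0$ are fixed, and $B=\exp(2\sup|\lambda|)$.

## 4. A wall that trajectories cannot cross

In this section $\omega$ is a modulus satisfying

$$\int_0^1\frac{dr}{\omega(r)}<\infty.\tag{11}$$

The independent variable is $s$, and primes denote $d/ds$. We use a constant $\eta\in\,]0,\eta_0/5]$, depending only on $U$ and $\lambda$, which is fixed in Section 4.4.

Let $W\in\mathcal C^1(\mathbb R\times Z)$, $K\ge1$ and $\delta>0$. A *$(K,\delta)$-path for $W$* is a $\mathcal C^1$ curve $(z,p)$ in $Z\times Z$ satisfying

$$\begin{cases}z'=-\kappa\nabla W(s,z)+\rho p+c_1z+e_1,\\ p'=c_2\nabla W(s,z)+c_3z+c_4p+e_2,\end{cases}\tag{12}$$

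for some continuous scalar functions $\kappa,\rho,c_i$ and continuous $Z$-valued functions $e_i$ such that, for all $s$ and $\xi$,

$$|\kappa-1|\le\eta,\quad|\rho-1|\le\eta,\quad|c_i|\le K,\quad|P_\xi e_i|\le K\min(\delta,|P_\xi z|).\tag{13}$$

**Proposition 4.1.** *Let $K\ge1$, $\varepsilon>0$, and let $\mathcal I$ be a nonempty open interval. There are $\delta>0$ and $W\in\mathcal C^{1,\varepsilon\omega}(\mathbb R\times Z)$, vanishing for $s$ outside a compact subset of $\mathcal I$ and satisfying $|W|+|DW|\le\varepsilon$, such that no $(K,\delta)$-path for $W$ is defined on all of $\mathcal I$.*

Given a path and a value of $\xi$, we shall write

$$u=P_\xi z,\qquad q=P_\xi p,\qquad w=P_\xi(\rho p+c_1z+e_1).$$

Thus $u'=-\kappa P_\xi\nabla W+w$.

### 4.1. Cells

Let $\Pi$ be an orthogonal projection of $E$ with infinite-dimensional kernel. Let $O:E\to E$ vanish on the range of $\Pi$ and map $\ker\Pi$ isometrically onto $E$, so that $O^*O=I-\Pi$. The *cell* on $[s_0,s_0+\tau]$ with radius $r$ and projection $\Pi$ is the potential

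$$W(s,z)=\frac{r^2}\tau\,U\Big(\frac{s-s_0}\tau,\frac{Oz}r\Big).\tag{14}$$

Its effect on small tails is approximately to apply $\Pi$. Put

$$\tau_*=\frac{\eta_0}{2K(4+\sup|\nabla U|)} .$$

**Lemma 4.1.** *Assume that $\tau\le\tau_*$, and that either $\Pi=0$ or $\delta\le r$. Consider a $(K,\delta)$-path for (14) on $[s_0,s_0+\tau]$. If $\sup|u|\le r$, then*

$$\sup|u|\le B\big(|u(s_0)|+\tau\sup|w|\big),\tag{15}$$

$$|u(s_0+\tau)-\Pi u(s_0)|\le e^{-10}|u(s_0)|+B\tau\sup|w|.\tag{16}$$

*The condition $\sup|u|\le r$ holds whenever the right-hand side of (15) is less than $r$.*

**Proof.** Set $t=(s-s_0)/\tau$, $\tilde z=Oz/r$, $\tilde p=\tau Op/r$ and $\tilde e_i=Oe_i/r$. Then

$$\dot{\tilde z}+\kappa\nabla U-\tilde p=(\rho-1)\tilde p+\tau(c_1\tilde z+\tilde e_1),$$

$$\dot{\tilde p}=\tau c_2\nabla U+\tau c_4\tilde p+\tau^2(c_3\tilde z+\tilde e_2).$$

Under either alternative, $|P_{\xi'}\tilde e_i|\le K(1+|P_{\xi'}\tilde z|)$ for every $\xi'$. The choice of $\tau_*$ therefore gives (6), and so $\int_0^1\kappa\lambda\,dt\ge10$.

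As long as $|u|\le r$, Proposition 3.1(i) gives

$$u'=-\frac{\kappa\lambda}\tau(I-\Pi)u+w .$$

The propagators of this linear equation have the form $\Pi+\exp(-\int\kappa\lambda\,dt)(I-\Pi)$, and their norms are at most $B$. Variation of constants proves (15) and (16). For the last assertion, apply the estimate (15) up to the first time at which $|u|=r$. $\square$

### 4.2. Funnels

Let $r_n=2^{-n}$, and let $(\tau_n)_{n\ge n_0}$ be a summable sequence in $]0,\tau_*]$. Put $s_n=\sigma-\sum_{k\ge n}\tau_k$. A *funnel ending at $\sigma$* is the sum of the cells on $[s_n,s_{n+1}]$ with radius $r_n$ and projection $0$. We assume $r_n/\tau_n\to0$, so that this sum is $\mathcal C^1$.

**Lemma 4.2.** *Let $(z,p)$ be a $(K,\delta)$-path for a funnel on $[s_{n_0},\sigma]$. For every $\epsilon>0$,*

$$|P_\xi z(\sigma)|\le\epsilon\,|P_\xi p(\sigma)|\qquad\text{for all sufficiently small }\xi .$$

**Proof.** Consider $\xi$ such that $\varrho:=|u(\sigma)|>\epsilon|q(\sigma)|$. The constants below may depend on $\epsilon$, but not on $\xi$ or $n$. We have

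$$\int_{s_n}^\sigma|\nabla W|\,ds\le Cr_n,\qquad|u'|+|q'|\le C\big(|\nabla W|+|u|+|q|\big).$$

Gronwall's lemma, applied backward from $\sigma$, gives $|u|+|q|\le C(\varrho+r_n)$ on $[s_n,\sigma]$. Consequently, for some $C_1$,

$$\sup_{[s_n,\sigma]}|w|\le C_1(\varrho+r_n),\qquad\varrho\le|u(s_n)|+C_1r_n+C_1(\sigma-s_n)\varrho.\tag{17}$$

Choose $n_1$, independently of $\xi$, so that for $n\ge n_1$

$$C_1(\sigma-s_n)\le\frac12,\qquad C_1(3+2C_1)\tau_n\le\frac1{8B^2}.$$

Suppose that $|u(s_n)|\le r_n/(2B)$ for some $n\ge n_1$. Then (17) gives

$$\varrho\le2(1+C_1)r_n,\qquad\tau_n\sup_{[s_n,\sigma]}|w|\le\frac{r_n}{8B^2}.$$

Lemma 4.1 applies to the $n$th cell and yields

$$|u(s_{n+1})|\le e^{-10}\frac{r_n}{2B}+\frac{r_n}{8B}\le\frac{r_{n+1}}{2B}.$$

If $\xi$ is small, this induction starts at $n_1$. It then gives $\varrho\le2(1+C_1)r_n$ for all $n\ge n_1$, contradicting $\varrho>0$. $\square$

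### 4.3. A response operator which is not surjective

Let $S(f_0,f_1,\dots)=(0,f_0,f_1,\dots)$ be the shift on $\ell^2$. Let $\Pi_1,\dots,\Pi_5$ be the orthogonal projections of $E=\ell^2\oplus\ell^2$ onto, respectively,

$$\{(f,0)\},\qquad\{(f,f)\},\qquad\{(0,f)\},\qquad\{(Sf,f)\},\qquad\{(f,0)\}.$$

Their kernels are infinite-dimensional. Applied in succession, they give

$$(f,g)\mapsto(f,0)\mapsto\tfrac12(f,f)\mapsto\tfrac12(0,f)\mapsto\tfrac14(Sf,f)\mapsto\tfrac14(Sf,0).$$

Hence the operator $\mathcal R=I+8\,\Pi_5\cdots\Pi_1$ is

$$\mathcal R(f,g)=(f+2Sf,\ g).$$

It satisfies $|\mathcal Rv|\ge|v|$, and its range is orthogonal to $h=\big(((-1/2)^k)_{k\ge0},\,0\big)$. Regard $h$ as a constant function in $Z$. For $v\in Z$ and $\zeta\ge0$ we then have

$$|\mathcal Rv+\zeta P_\xi h|\ge\frac{|v|+\zeta|P_\xi h|}{\sqrt2}.\tag{18}$$

### 4.4. Proof of Proposition 4.1

*Step 1. Construction.* Let $\varepsilon'\in\,]0,1]$ be small. We use only cells satisfying

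$$\tau\le\tau_*,\qquad\omega(r)\le1,\qquad r/\tau\le\varepsilon'\omega(r).\tag{19}$$

For a given $\tau\le\tau_*$, this holds for all small $r$, because (11) implies $r/\omega(r)\to0$.

Choose $\ell>0$ with $K\ell\le\eta$ and $\eta\ell\le\tau_*$, so small that $\mathcal I$ contains an interval $[\sigma_1,\sigma_2]$ of length $(9+5\eta)\ell$. Define $W$ on this interval, from left to right, as follows:

- on a piece of length $8\ell$, put $W=0$;
- on five pieces of length $\eta\ell$, put cells with projections $\Pi_1,\dots,\Pi_5$ and a common radius $r$ satisfying (19);
- on the last piece, of length $\ell$, put $W=-\phi(s)\arctan\langle h,z\rangle$, where $\phi\ge0$ is smooth, nonzero and compactly supported inside that piece.

Set $\delta=r$.

To the left of $\sigma_1$, put a funnel ending at $\sigma_1$ with $\tau_n=r_n/(\varepsilon'\omega(r_n))$. These lengths are summable, since

$$\frac{r_n}{\omega(r_n)}\le2\int_{r_{n+1}}^{r_n}\frac{dt}{\omega(t)}.$$

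For $s\ge\sigma_2$, put $W(s,z)=-W(\sigma_1+\sigma_2-s,z)$. Take $n_0$ so large that (19) holds in both funnels and their closed intervals lie in $\mathcal I$.

*Step 2. Regularity.* A cell satisfying (19) has $r\le\tau\le1$. Therefore

$$|W|+|DW|\le Cr/\tau\le C\varepsilon'\omega(r),\qquad|D^2W|\le C/\tau,$$

with $C$ depending only on $U$. By (1), the increment of its derivative over a distance $t$ is at most $C\min(t,r)/\tau\le C\varepsilon'\omega(t)$. The arctangent piece satisfies the bounds $C\varepsilon'$ and $C\varepsilon'\omega(t)$ once $\phi$ is multiplied by a small positive constant.

The pieces occupy disjoint open intervals, and $\omega(r_n)\to0$. Their sum thus converges uniformly together with its derivative. At most two pieces contribute to any increment of $DW$. A small $\varepsilon'$ gives the required bounds.

*Step 3. No path crosses.* Suppose that $(z,p)$ is a $(K,\delta)$-path on $\mathcal I$. The reflection $s\mapsto\sigma_1+\sigma_2-s$, combined with $p\mapsto-p$, turns its restriction to the right funnel into a path for the left funnel. By Lemma 4.2, for every $\epsilon>0$ and all small $\xi$,

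$$|u(\sigma_1)|\le\epsilon|q(\sigma_1)|,\qquad|u(\sigma_2)|\le\epsilon|q(\sigma_2)|.\tag{20}$$

Define

$$\zeta=\int\frac{\kappa\phi}{1+\langle h,z\rangle^2}\,ds>0,\qquad v=\ell q(\sigma_1),$$

$$\Delta=|v|+\zeta|P_\xi h|,\qquad X=\sup_{[\sigma_1,\sigma_2]}\big(|u|+\ell|q|\big),\qquad\mathcal E=\eta(X+\Delta).$$

Note that $\Delta>0$ for every $\xi>0$. Take $\xi$ so small that $|u|\le r$ on $[\sigma_1,\sigma_2]$ and $|u(\sigma_1)|\le\eta\Delta$. From here on, $C$ depends only on $U$ and $\lambda$.

In the five cells we have $|P_\xi\nabla W|\le|\lambda||u|/(\eta\ell)$. Hence

$$\int_{\sigma_1}^{\sigma_2}|P_\xi\nabla W|\,ds\le5X\sup|\lambda|+2\zeta|P_\xi h|\le C(X+\Delta).$$

Since $K\ell\le\eta$, the second equation of (12), together with (13), gives on $[\sigma_1,\sigma_2]$

$$|\ell q-v|\le C\mathcal E,\qquad\text{and then}\qquad|\ell w-v|\le C\mathcal E.\tag{21}$$

We now follow $u$ through the successive pieces.

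On the first piece $u'=w$. Thus $|u|\le8\Delta+C\mathcal E$ there, and its final value is within $C\mathcal E$ of $8v$.

In each of the five cells, (21) gives $\eta\ell\sup|w|\le C\mathcal E$. By (16), the values of $|u|$ at their endpoints are at most $9\Delta+C\mathcal E$. By (15), $|u|\le C(\Delta+\mathcal E)$ inside them. After the fifth cell,

$$|u-8\,\Pi_5\cdots\Pi_1v|\le45e^{-10}\Delta+C\mathcal E .$$

On the last piece $|u|\le10\Delta+C\mathcal E$, and the increment of $u$ is within $C\mathcal E$ of $v+\zeta P_\xi h$.

Altogether,

$$X\le C(\Delta+\mathcal E),\qquad|u(\sigma_2)-\mathcal Rv-\zeta P_\xi h|\le\frac\Delta{100}+C\mathcal E .$$

We now fix $\eta$, depending only on $U$ and $\lambda$. If it is small enough, the first inequality gives $X\le C'\Delta$, and the right-hand side of the second is then at most $\Delta/4$. By (18),

$$|u(\sigma_2)|\ge\Delta/4>0,\qquad\ell|q(\sigma_2)|\le C'\Delta$$

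for all small $\xi>0$. This contradicts (20) when $\epsilon<\ell/(4C')$. $\square$

## 5. Nonexistence of trajectories

**Theorem 5.1.** *Let $H$ be separable and infinite-dimensional, let $x_*\in H$ be a unit vector, let $\omega$ be a modulus satisfying (11), and let $\varepsilon>0$. There is $\Psi\in\mathcal C^{1,\varepsilon\omega}(H)$ with*

$$|\Psi(x)|+|\nabla\Psi(x)|\le\frac{\varepsilon|x|^2}{1+|x|^4}\tag{22}$$

*and the following property. For any $\mu\in\mathbb R$ and $g\in\mathcal C^1(\mathbb R)$, set*

$$\Phi(x)=\frac\mu2|x|^2+g(\langle x_*,x\rangle)+\Psi(x).$$

*Then $x$ is constant along every solution $(x,y)$ of* (S)*, on any interval and for any continuous coefficients with $\beta$ nowhere zero.*

Identify $H$ with $L^2(0,+\infty;E)$ so that $x_*$ is supported in $]0,1[$. For $j\ge1$, let $x_j\in Z$ be the restriction of $x$ to $]j,j+1[$, translated to $]0,1[$.

The variable $s$ of Section 4 will be a function of the state. Since a given function may stay constant along a trajectory, we need a family which detects all motions.

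Fix an orthonormal basis $(\mathbf e_n)$ of $E$. For each integer $l\ge1$, fix $\psi_l\in\mathcal C_c^\infty(]0,+\infty[)$ with values in $[0,1]$ and equal to $1$ on $[1/l,l]$. A *clock* is one of the countably many functions

$$\Theta(x)=\psi_l(|x|^2)\int_J\langle x(\xi),\mathbf e_n\rangle^2\,d\xi ,$$

where $J\subset\,]0,+\infty[$ is a bounded open interval with rational endpoints. A clock is smooth and nonnegative, has bounded derivatives, and vanishes for small and for large $|x|$. Moreover,

$$\nabla\Theta(x)=\pi_\Theta(x)\,x+N_\Theta(x),\qquad|N_\Theta(x)(\xi)|\le2\cdot\mathbf 1_J(\xi)\,|x(\xi)|,\tag{23}$$

where $\pi_\Theta:H\to\mathbb R$ and $N_\Theta:H\to H$ are bounded and continuous.

**Lemma 5.1.** *Along every nonconstant $\mathcal C^1$ curve in $H$, some clock is nonconstant.*

**Proof.** Restrict the curve $x$ to a compact interval on which $x$ and $\dot x$ do not vanish. Choose $l$ with $\psi_l(|x|^2)=1$ there. Suppose that all clocks are constant.

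Fix $n$ and put $f(t)=\langle x(t)(\cdot),\mathbf e_n\rangle\in L^2(0,+\infty)$. Then $f(t)^2\in L^1$ is independent of $t$. Differentiation shows that $\dot f(t)=0$ almost everywhere on $\{f(t)\neq0\}$. The complementary set is independent of $t$ up to null sets, so $\dot f(t)$ vanishes there too. As $n$ is arbitrary, $\dot x=0$, a contradiction. $\square$

**Proof of Theorem 5.1.** *Step 1. Construction.* Consider the triples $(\Theta,k,\mathcal I)$ consisting of a clock, a nonzero rational number, and an open interval with positive rational endpoints. List them as $(\Theta_j,k_j,\mathcal I_j)_{j\ge1}$ so that each occurs infinitely often and the interval $J$ of $\Theta_j$ lies in $]0,j[$. To obtain the second requirement, replace the offending terms of any list with infinite repetitions by a fixed triple having $J=\,]0,1[$.

We choose numbers $\varepsilon_j>0$ inductively. Once $\varepsilon_j$ is chosen, Proposition 4.1, applied with $K=j$, $\varepsilon_j$ and $\mathcal I_j$, provides $W_j$ and $\delta_j$. Set

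$$\Psi_j(x)=k_jW_j(\Theta_j(x),x_j),\qquad\vartheta_j(x)=k_j\,\partial_sW_j(\Theta_j(x),x_j).$$

The map $x\mapsto(\Theta_j(x),x_j)$ has a bounded Lipschitz derivative. By (1), $\Psi_j\in\mathcal C^{1,C_j\varepsilon_j\omega}$ and $|\Psi_j|+|\nabla\Psi_j|+|\vartheta_j|\le C_j\varepsilon_j$, with $C_j$ independent of $\varepsilon_j$. Also $\Psi_j$ vanishes outside an annulus determined by $\Theta_j$. We may therefore take $\varepsilon_j$ so small that:

- $\Psi_j\in\mathcal C^{1,2^{-j}\varepsilon\omega}$, and $\Psi_j$ satisfies (22) with $2^{-j}\varepsilon$ in place of $\varepsilon$;
- $|\vartheta_j|\,(2+|\pi_{\Theta_j}|)\le2^{-j}$;
- $|\vartheta_jN_{\Theta_j}|\le2^{-j}\delta_i$ for all $i<j$.

The sum $\Psi=\sum_j\Psi_j$ has the stated regularity and satisfies (22). By (23), for $j\ge1$,

$$(\nabla\Phi(x))_j=k_j\nabla_zW_j(\Theta_j(x),x_j)+\pi(x)x_j+n_j(x),\tag{24}$$

where

$$\pi=\mu+\sum_i\vartheta_i\pi_{\Theta_i},\qquad n_j=\sum_{i>j}\vartheta_i\,(N_{\Theta_i})_j .$$

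Terms with $i\le j$ are absent from $n_j$ because $N_{\Theta_i}(x)$ is supported in $]0,i[$. The functions $\pi$ and $n_j$ are continuous, and

$$|\pi|\le|\mu|+1,\qquad|P_\xi n_j(x)|\le\min(\delta_j,|P_\xi x_j|).\tag{25}$$

*Step 2. A moving solution would cross a wall.* Let $(x,y)$ solve (S) with $x$ nonconstant. By Lemma 5.1, there is a clock $\Theta$ such that $s(t)=\Theta(x(t))$ has nonzero derivative on some open interval. There $s>0$.

We may assume that $b(t_0)\ne0$ at some point $t_0$ of this interval. Indeed, if $b$ vanishes throughout it, replace $y$ by $0$ and $(b,\gamma,c,d)$ by $(1,0,0,0)$.

Put $b_0=b(t_0)/\dot s(t_0)$, and choose a rational $k\neq0$ with $|k\beta(t_0)/\dot s(t_0)-1|<\eta$. On a small compact interval around $t_0$, the functions

$$\kappa=\frac{k\beta}{\dot s},\qquad\rho=\frac b{b_0\dot s}$$

are within $\eta$ of $1$. Choose an open interval $\mathcal I$ with rational endpoints inside its image under $s$, and use $s$ as the independent variable.

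For any $j$ with $(\Theta_j,k_j,\mathcal I_j)=(\Theta,k,\mathcal I)$, set $z=x_j$ and $p=-b_0y_j$. By (24), this pair satisfies (12) on $\mathcal I$, with $W=W_j$ and

$$c_1=-\frac{a+\beta\pi}{\dot s},\qquad c_2=\frac{b_0\gamma k}{\dot s},\qquad c_3=\frac{b_0(c+\gamma\pi)}{\dot s},\qquad c_4=-\frac d{\dot s},$$

$$e_1=-\frac{\beta}{\dot s}\,n_j,\qquad e_2=\frac{b_0\gamma}{\dot s}\,n_j .$$

By (25), the conditions (13) hold with $\delta=\delta_j$ and a constant $K$ independent of $j$. The triple occurs infinitely often, so we may take $j\ge K$. Then $(z,p)$ is a $(j,\delta_j)$-path for $W_j$ on all of $\mathcal I_j$, contrary to Proposition 4.1. $\square$

## 6. Application to (DIN) and to optimization

Suppose that $\beta\ne0$, $b\ne0$, and that $(x,y)$ solves (g-DIN) with $x$ constant. The first equation makes $y$ constant, and the second then gives $ax+by=0$. Hence $\nabla\Phi(x)=0$. Constant solutions of (SD) are also critical points.

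### 6.1. The exact range of the first-order formulation

**Theorem 6.1.** *Let $H$ be an infinite-dimensional real Hilbert space and $\omega$ a modulus.*

(i) *If $\int_0^1dr/\omega(r)=\infty$, then for every $\Phi\in\mathcal C^{1,\omega}$, every Cauchy problem for* (g-DIN) *has a unique solution on $[0,+\infty[$.*

(ii) *If $\int_0^1dr/\omega(r)<\infty$, there is a bounded $\Phi\in\mathcal C^{1,\omega}$ such that* (g-DIN) *has no solution on any interval, for any $\beta\ne0$, $b\ne0$ and $a\in\mathbb R$. Neither has* (SD).

**Proof.** Part (i) is Proposition 2.1(i). For (ii), first let $H$ be separable. Take $\Psi$ from Theorem 5.1 and put

$$\Phi(x)=3\varepsilon\arctan\langle x_*,x\rangle+\Psi(x).$$

This function is bounded. By (1), it belongs to $\mathcal C^{1,\omega}$ if $\varepsilon(1+3/\omega(1))\le1$. By (22),

$$|\nabla\Phi(x)|\ge\frac{3\varepsilon}{1+|x|^2}-\frac{\varepsilon|x|^2}{1+|x|^4}>0 .$$

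Any solution would have $x$ constant, hence critical, so there is none.

In general, compose this potential with the orthogonal projection onto a separable infinite-dimensional subspace. The projection of a solution would be a solution in that subspace. $\square$

### 6.2. Hessian-driven damping can destroy a well-posed system

**Theorem 6.2.** *Let $H$ be separable and infinite-dimensional, and let $0<\varepsilon\le1/4$. There is a potential $\Phi=\frac12|\cdot|^2+\Psi$, where $\Psi$ satisfies (22) and $\nabla\Psi$ is Hölder continuous of every order less than $1$, with the following properties.*

(i) *For every $\alpha>0$, every Cauchy problem for* (HBF) *has a unique solution on $[0,+\infty[$. It converges exponentially to the unique minimizer $0$.*

(ii) *For every $\alpha\in\mathbb R$ and $\beta\ne0$, the only solution of* (DIN)*, in the form* (g-DIN) *and on any interval, is $x\equiv0$. The same holds for* (SD).

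**Proof.** Apply Theorem 5.1 with $\omega(r)=r\log^2r$ for $0<r\le e^{-2}$, extended by a constant for larger $r$. This modulus satisfies (11) and gives the Hölder estimates. By (22),

$$\tfrac14|x|^2\le\Phi(x)\le\tfrac34|x|^2,\qquad\langle\nabla\Phi(x),x\rangle\ge\tfrac34|x|^2 .$$

Thus $0$ is the only critical point, and (ii) follows.

The modulus $r+\varepsilon\omega(r)$ of $\nabla\Phi$ satisfies the condition of Proposition 2.1(ii), because $\int_0dr/(r|\log r|)=\infty$. This gives existence and uniqueness in (i). Along a solution, the function

$$L=\Phi(x)+\tfrac14|\dot x|^2+\tfrac14|\dot x+\alpha x|^2$$

is comparable to $|x|^2+|\dot x|^2$, and

$$\dot L=-\frac\alpha2\big(|\dot x|^2+\langle\nabla\Phi(x),x\rangle\big)\le-c_\alpha L$$

for some $c_\alpha>0$. $\square$

### 6.3. Remarks

*6.3.1.* Infinite dimension is necessary, by Peano's theorem. Nonconvexity is necessary too. For convex $\Phi$ and $\beta>0$, (g-DIN) is a Lipschitz perturbation of a maximal monotone evolution equation and is well posed [2]. This argument still applies when $\Phi+C|\cdot|^2$ is convex for some $C$.

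*6.3.2.* Theorem 6.2(i) shows that the hypothesis on $\beta$ cannot be dropped from Theorem 5.1. Our construction uses the direct action of $\nabla\Phi$ on $\dot x$. It does not decide whether some rougher potential leaves (HBF) without a solution for every initial position and velocity.
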